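# EXACT REDUCTION OF OPTIMAL CONTROL PROBLEMS TO FREE VARIATIONAL PROBLEMS UNDER A NORMALITY CONDITION OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

The multiplier and the penalty parameter in Hestenes' augmented functional are replaced by smooth functions of finitely many derivatives of the state and the control. Consider smooth problems without inequality constraints which satisfy growth conditions and a normality condition of finite order. For these, one unconstrained integral has the same infimum and the same smooth minimizers as the control problem, for all initial states and terminal costs in a given bounded set. No second order condition is needed. Fixed end points are covered under a calmness condition.

For control-affine problems with free end point and a cost strongly convex in the control, the stationary points below a given level also agree. In that class, near a unique solution without conjugate points, normality is necessary. If Lie brackets of bounded length span the state space, normality holds after adding to the cost almost any term $r(t)^Tu$ with $r$ a polynomial of a suitable degree.

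## TABLE OF CONTENTS

1. Introduction
2. Formulation of the Problem and of the Normality Condition
3. Reduction to a Free Variational Problem
4. Problems with End Point Constraints
5. Necessity and Genericity of the Normality Condition
6. Examples
7. References

APPENDIX - Estimates and a Dimension Count

## 1. INTRODUCTION.

The multiplier method of Hestenes (1969) and Powell (1969) trades a constrained minimization for an unconstrained one. For the control problem

$$\text{minimize } \int_0^T L(x,u,t)\,dt+F(x(T)),\qquad \dot x=f(x,u,t),\quad x(0)=a,$$

it leads to the integrand

$$L+p(t)^Tw+\tfrac c2|w|^2,\qquad w=f(x,u,t)-\dot x .$$

Under second order sufficiency conditions, the solution is a free local minimum of the new functional for large $c$, see Hestenes (1947). Glad (1975) determined the least such $c$ by a Riccati equation.

This reduction is incomplete. The function $p(t)$ is the adjoint of the unknown solution. It changes with the boundary data and has to be found by an outer iteration, see Hager (1990). The minimum is local, and in Glad's first two examples the least $c$ tends to infinity at a conjugate point. One may therefore ask for a single smooth integrand, equal to $L$ on solutions of the differential equation, whose free minima solve the control problem for a whole range of boundary data.

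Each of the known constructions gives up part of this requirement.

- A penalty proportional to a norm of $w$ can be exact, but it is not differentiable, see Clarke (1983) and Dolgopolik and Fominyh (2019).
- The multiplier functions of Fletcher (1970) and Glad and Polak (1979) are smooth. In a control problem, however, they are evaluated by solving a differential equation, so they do not give an integrand.
- The method of Di Pillo and Grippo (1979) keeps $p$ as an additional unknown.
- For flat systems the differential equation can be eliminated by substitution, see Fliess et al. (1995). Flatness is an exceptional property, see Hilbert (1912) and Rouchon (1995).

For systems which need not be flat, Fliess, Join and Koseleff (2026) derive Euler-Lagrange-like necessary conditions from a basis of the linearized system.

This report gives an integrand with all the required properties. It has the form

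$$L+P^Tw+\frac c2\sum_{j=0}^{2k}|w^{(j)}|^2,\tag{1}$$

where $P$ and $c$ are smooth functions of finitely many derivatives of $x$ and $u$. The function $P$ is obtained from $f$ and $L$ by differentiation, linear algebra and cut-offs.

The main hypothesis is that $k$ differentiations of the condition $H_u=0$ leave at most one possible value of the adjoint. Under this hypothesis and growth conditions, (1) is globally exact on a prescribed bounded set of data (Theorem 1). The solution may have conjugate points and need not be unique. Fixed end points require calmness in addition (Theorem 1').

For control-affine problems with a cost strongly convex in $u$, more is true. With a free end point there are no false stationary points below a prescribed level (Theorem 2). On a compact set of data, exactness needs normality only along the optimal trajectories (Theorem 3). Near a unique solution without conjugate points, normality is necessary for any smooth integrand that works for all nearby initial states and terminal costs (Theorem 4).

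Finally, for every smooth system satisfying a uniform bracket condition, almost every perturbation $r(t)^Tu$ of the cost, with $r$ a polynomial of a suitable degree, gives a normal problem (Theorem 5). Thus accessibility, rather than flatness, is what the reduction requires for typical costs. Inequality constraints are not treated.

The use of a multiplier function is Fletcher's idea. The inversion of an underdetermined linear differential operator by a differential operator comes from Gromov (1986), and was used in control theory by Coron (1994).

## 2. FORMULATION OF THE PROBLEM AND OF THE NORMALITY CONDITION.

Let $x\in\mathbb R^n$, $u\in\mathbb R^m$ and

$$J(x,u)=\int_0^TL(x,u,t)\,dt+F(x(T)).$$

The functions $f$ and $L$ are of class $C^\infty$, and $F$ is of class $C^2$. Two conditions will be used, for $0\le t\le T$.

**(G)** With either $\rho(u)\equiv1$ or $\rho(u)=1+|u|$, there are positive constants $\gamma,\Gamma$ such that

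$$L\ge\gamma\rho^2-\Gamma,\qquad |f|\le\Gamma(1+|x|)\rho .$$

For $x$ in any bounded set there is a constant $C$ such that

$$|\partial_x^i\partial_u^jf|+|\partial_x^i\partial_u^jL|\le C\rho^{2-j},\qquad 1\le i+j\le2 .$$

**(C)** Condition (G) holds with $\rho=1+|u|$, the function $f$ is affine in $u$, and $L_{uu}\ge\gamma I$.

No convexity in $x$ is assumed.

A *pair* is a $C^\infty$ function $z=(x,u)$ on $[0,T]$ with $x(0)=a$. Its *residual* is $w=f-\dot x$, and it is a *trajectory* if $w=0$. Under (G), the functions $u$ and $w$ can be prescribed freely and determine $x$. The infimum of $J$ over trajectories is denoted by $V$, and the $L^2$ norm by $\|\cdot\|$.

A set $\mathcal D$ of data $(a,F)$ is called *bounded* if $a$ is bounded, the functions $F$ have a common lower bound, and $F,F_x,F_{xx}$ are uniformly bounded on each ball. The choice $u=0$ shows that $V$ is then bounded above on $\mathcal D$.

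Put $H=L+p^Tf$. Along any pair the adjoint is defined by

$$\dot p=-H_x^T,\qquad p(T)=F_x^T(x(T)).\tag{2}$$

A trajectory with $H_u=0$ is an *extremal*.

A *differential function of order $N$* is a $C^\infty$ function of $t,x,u,\dots,u^{(N)},w,\dots,w^{(N)}$. For such functions, also when they depend on $p$, the time derivative is

$$D=\partial_t+(f-w)\cdot\partial_x-H_x^T\cdot\partial_p+\sum_j\big(u^{(j+1)}\cdot\partial_{u^{(j)}}+w^{(j+1)}\cdot\partial_{w^{(j)}}\big).$$

Let $\Phi$ be the column formed by $H_u^T,DH_u^T,\dots,D^kH_u^T$. Let $\Phi^0$ be its value when $w$ and its derivatives are set to zero. It is affine in $p$:

$$\Phi^0(\eta,p)=A(\eta)p-\varphi(\eta),\qquad \eta=(t,x,u,\dots,u^{(k)}).$$

**Definition.** The problem is *normal of order $k$* if, for every $\eta$ with $0\le t\le T$, the equation $\Phi^0(\eta,p)=0$ has at most one solution $p$. A trajectory is *normal of order $k$* if $A$ has rank $n$ at every point of it.

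Along a trajectory, $A^T$ consists of the blocks $(d/dt-f_x)^jf_u$, $j\le k$. It is the controllability matrix of Silverman and Meadows (1967) for the linearized system. A normal problem may have trajectories along which this matrix loses rank.

Under (C) we have, for $j\ge1$,

$$D^jH_u^T=L_{uu}u^{(j)}+\text{terms in } t,x,p \text{ and derivatives of } u,w \text{ of order}<j.\tag{3}$$

Hence $\Phi^0=0$ then determines $\eta$ as a smooth function $\eta(t,x,p)$. Its $u$-component is denoted by $u^*(t,x,p)$. The equations $\dot x=f$, $\dot p=-H_x^T$ with $u=u^*$ form the *canonical system*.

## 3. REDUCTION TO A FREE VARIATIONAL PROBLEM.

Let $W$ be a compact set of points $(t,x,p)$, $0\le t\le T$, such that

$$\operatorname{rank}A(\eta)=n\quad\text{whenever }(t,x,p)\in W\text{ and }\Phi^0(\eta,p)=0.\tag{4}$$

If the problem is normal of order $k$, every compact set has this property. Put

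$$\zeta=(u,\dots,u^{(2k)},w,\dots,w^{(2k)}),\qquad |w|_{2k}^2=\sum_{j=0}^{2k}|w^{(j)}|^2 .$$

A *weight* is a positive smooth function of $\zeta$. For a function $\psi(t,x,p,\zeta)$ we write $\psi=O_j$ if $|\psi|\le\omega|w|_{2k}^j$ for some weight $\omega$ and all $(t,x,p)\in W$. By Taylor's formula and compactness, this holds if $\psi$ is smooth and vanishes to order $j$ where $|w|_{2k}=0$.

We first solve for $p$. Consider the two sets

$$\{\eta:\operatorname{rank}A(\eta)=n\},\qquad\{\eta:\Phi^0(\eta,p)\ne0\text{ for all }p\text{ with }(t,x,p)\in W\}.$$

They are open, and by (4) they cover the $\eta$-space. Let $\chi_1,\chi_2$ be a subordinate partition of unity. With $A^+=(A^TA)^{-1}A^T$, put

$$P_0=\chi_1A^+\varphi,\qquad M=\chi_1A^++\chi_2\,\frac{p\,(\Phi^0)^T}{|\Phi^0|^2}.$$

Then $P_0$ is a smooth function of $\eta$ alone. The matrix $M$ is smooth near every $(\eta,p)$ with $(t,x,p)\in W$, and there

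$$p-P_0=M\Phi^0.\tag{5}$$

Integration by parts in (5) would produce boundary terms. To avoid them, let $\theta=t^k(T-t)^k$. The functions $\theta$ and $\theta^{(k)}$ have no common zero, so there are smooth functions $\alpha(t),\beta(t)$ with $\alpha\theta+\beta\theta^{(k)}=1$.

Write $\nabla=D+f_x^T$. The adjoint equation is $\nabla p=-L_x^T$, and Leibniz' rule gives

$$p=(\alpha+\beta\nabla^k)(\theta p)+\beta e,\qquad e=\sum_{i=1}^k\binom ki\theta^{(k-i)}\nabla^{i-1}L_x^T .$$

We define

$$P=(\alpha+\beta\nabla^k)(\theta P_0)+\beta e .$$

This is a differential function of order $2k$ which does not contain $p$. By (5),

$$p-P=(\alpha+\beta\nabla^k)(\theta M\Phi^0).\tag{6}$$

Finally, $P$ is multiplied by a compactly supported smooth function of $x$ which equals one near the $x$-projection of $W$. This leaves (6) unchanged on $W$ and makes $|P|^2$ bounded by a weight.

Now take a pair and a solution of $\dot p=-H_x^T$ along it, with $(t,x,p)\in W$ for all $t$. Put

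$$y=\alpha w+(-D+f_x)^k(\beta w).$$

Since $\theta$ vanishes to order $k$ at both end points, (6) gives

$$\int_0^T(p-P)^Tw\,dt=\int_0^T\theta\,y^TM\Phi^0\,dt .$$

Split $M$ into blocks, so that $M\Phi=\sum_jM_jD^jH_u^T$. Further integrations by parts, again without boundary terms, give

$$\int_0^T(p-P)^Tw\,dt=\int_0^T(H_uv+Q)\,dt,\tag{7}$$

$$v=\sum_{j=0}^k(-D)^j(\theta M_j^Ty)=O_1,\qquad Q=\theta\,y^TM(\Phi^0-\Phi)=O_2 .$$

For a weight $c$, the functional to be studied is

$$\bar J(z)=J(z)+\int_0^TP^Tw\,dt+\tfrac12\Pi(z),\qquad \Pi(z)=\int_0^Tc\,|w|_{2k}^2\,dt .$$

It has the integrand (1), and it equals $J$ on trajectories.

**Lemma 1:** Let $W$ satisfy (4), and let $\tau,C_1>0$. There is a weight $c_0\ge1$ such that, for every weight $c\ge c_0$, every pair satisfies

$$J+\tfrac14\Pi\le\bar J+1.\tag{8}$$

If $\dot p=-H_x^T$ along the pair and $(t,x,p)$ stays in $W$, then also

$$J+\int_0^Tp^Tw\,dt-\frac\tau2\|H_u\|^2+C_1\|w\|^2\le\bar J-\tfrac14\Pi.\tag{9}$$

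**Proof.** If $c_0\ge T|P|^2$, then $P^Tw+\frac c4|w|^2\ge-1/T$, which gives (8). Choose $c_0$ so large that also

$$\frac{|v|^2}{2\tau}+|Q|+C_1|w|^2\le\frac{c_0}4|w|_{2k}^2\quad\text{on }W.$$

Then (9) follows from (7) and $H_uv\le\frac\tau2|H_u|^2+\frac1{2\tau}|v|^2$. ∎

The left side of (9) bounds the cost reached by taking a gradient step in $u$ and removing the residual. This leads to the main result.

**Theorem 1:** Assume (G), and let the problem be normal of order $k$. Let $\mathcal D$ be a bounded set of data and let $E>\sup_{\mathcal D}V$. Then there are a differential function $P$ of order $2k$ and a weight $c_0$ with the following property. For every weight $c\ge c_0$, all data in $\mathcal D$ and every pair $z$ with $\bar J(z)\le E$, there is a trajectory $\tilde z$ with

$$J(\tilde z)\le\bar J(z)-\tfrac14\Pi(z).\tag{10}$$

In particular, the infimum of $\bar J$ over all pairs is $V$, and a pair minimizes $\bar J$ if and only if it is an optimal trajectory.

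**Proof.** Consider all pairs which satisfy $J+\frac14\|w\|^2\le E+1$ for some data in $\mathcal D$. By (G) they satisfy $\|\rho(u)\|,\|w\|\le B$ for some $B$. By Lemma A.1 there is an $R$ which bounds $|x|$, $|p|$ and $\|H_u\|$ for all of them.

Let $C_1$ be the constant of Lemma A.1 with $B+R$ in place of $B$, and put $\tau=\min(1,1/(2C_1))$. Construct $P$ and $c_0$ for

$$W=[0,T]\times\{|x|\le R\}\times\{|p|\le R\}.$$

If $\bar J(z)\le E$, then by (8) the pair $z$ is among those just considered. Let $\tilde z$ be the trajectory with control $\tilde u=u-\tau H_u^T$. Lemma A.1, with $\delta u=-\tau H_u^T$ and $\delta w=-w$, gives

$$J(\tilde z)\le J(z)+\int_0^Tp^Tw\,dt-\frac\tau2\|H_u\|^2+C_1\|w\|^2 .$$

Together with (9) this is (10). The last statements follow because $\bar J=J$ on trajectories, while $\Pi>0$ on all other pairs. ∎

Local minima can be treated in the norm used by Glad, which is the $C^1$ norm for $x$ and the $C^0$ norm for $u$.

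**Corollary.** In Theorem 1, a trajectory $\bar z$ with $J(\bar z)<E$ is a local minimum of $J$ among trajectories if and only if it is a local minimum of $\bar J$ among all pairs.

**Proof.** One direction is trivial. For the other, let $\bar z$ be a local minimum of $J$, so that $H_u=0$ along it. If $z$ is close to $\bar z$, then $H_u$ is uniformly small along $z$, and $\tilde z$ is close to $\bar z$. Hence either $\bar J(z)>E$ or $\bar J(z)\ge J(\tilde z)\ge J(\bar z)$. ∎

The same penalty therefore works all the way up to a conjugate point. Also, every trial pair gives an upper bound $\bar J(z)\ge V$, obtained by a quadrature alone.

A descent method finds stationary points, so it is important that $\bar J$ should have no false ones. A pair is called *stationary* if the first variation of $\bar J$ vanishes for all smooth variations which keep $x(0)$ fixed.

**Theorem 2:** Assume (C) in addition to the hypotheses of Theorem 1. Then the weight $c\ge c_0$ can be chosen so that, for all data in $\mathcal D$, a pair with $\bar J\le E$ is stationary if and only if it is an extremal.

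**Proof.** For these pairs $(t,x,p)$ stays in $W$. Along an extremal, (6) gives $P=p$. The first variation there is

$$\int_0^T\big(H_u\delta u-p^T\delta w+P^T\delta w\big)dt=0 .$$

For the converse, take any pair with $\bar J\le E$ and use the variation

$$\delta u=-H_u^T,\qquad \delta w=-w .$$

By Lemma A.1, the resulting variation $h$ of $x$ satisfies $\sup|h|\le C(\|H_u\|+\|w\|)$, and

$$\delta J=\int_0^Tp^Tw\,dt-\|H_u\|^2 .$$

For all nearby pairs, integration by parts gives

$$\int_0^TP^Tw\,dt=\int_0^T\ell\,dt,\qquad \ell=\theta P_0^Ty+\beta e^Tw .$$

The function $\ell$ has order $k$ and vanishes when $w$ and its derivatives do. The formula for $e$ shows that $\ell_{u^{(j)}}$ contains the factor $t^j(T-t)^j$. The derivatives of $\delta u$ can therefore be removed without boundary terms:

$$\delta\int_0^T\ell\,dt=\int_0^T\Big(\ell_xh-\mathcal EH_u^T-\sum_j\ell_{w^{(j)}}w^{(j)}\Big)dt,\qquad \mathcal E=\sum_j(-D)^j\ell_{u^{(j)}} .$$

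Here $\ell_x=O_1$, $\mathcal E=O_1$ and $\sum_j\ell_{w^{(j)}}w^{(j)}=\ell+O_2$. Adding the terms, and using (7) and Young's inequality, we get

$$\delta\bar J\le-\tfrac12\|H_u\|^2+\int_0^T\big(\omega-c+\tfrac12\delta c\big)|w|_{2k}^2\,dt .$$

The weight $\omega$ depends neither on the pair nor on $c$. By Lemma A.2 there is a weight $c\ge c_0+2\omega$ with $\delta c\le0$. For this weight

$$\delta\bar J\le-\tfrac12\|H_u\|^2-\tfrac12\Pi .$$

At a stationary pair, both $H_u$ and $w$ must vanish. ∎

## 4. PROBLEMS WITH END POINT CONSTRAINTS.

Now add the condition $Gx(T)=b$, where $Gx=(x_1,\dots,x_q)$. The data are $(a,F,b)$, and in a bounded set of data $b$ is also bounded. The value $V$ is the infimum over trajectories which satisfy the end condition. The case $q=0$ is allowed.

The set $\mathcal D$ is called *calm* if there is a constant $\kappa$ such that

$$J(z)+\kappa|Gx(T)-b|\ge V\tag{11}$$

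for all data in $\mathcal D$ and all trajectories starting at $a$.

**Theorem 1':** Assume (G), and let the problem be normal of order $k$. Let $\mathcal D$ be bounded and calm, and let $\sup_{\mathcal D}V<E<\infty$. Then there are a differential function $P$ of order $2k$ and a weight $c_0$ such that

$$\bar J(z)\ge V+\tfrac14\Pi(z)\tag{12}$$

for all weights $c\ge c_0$, all data in $\mathcal D$ and all pairs with $Gx(T)=b$ and $\bar J(z)\le E$. Thus, under the two boundary conditions, $\bar J$ has infimum $V$, and its minimizers are exactly the optimal trajectories.

**Proof.** For $|\mu|\le\kappa$, let $J_\mu$, $p_\mu$ and $H_u^\mu$ correspond to the terminal cost $F+\mu^T(Gx-b)$. They are affine in $\mu$. Choose $B,R,C_1,\tau,W,P,c_0$ as in Theorem 1, uniformly in $\mu$.

Given the pair $z$, let $\lambda$ maximize

$$\int_0^Tp_\mu^Tw\,dt-\frac\tau2\|H_u^\mu\|^2$$

over $|\mu|\le\kappa$. The first order condition for this maximum is

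$$\int_0^T\big(p_\mu^Tw-\tau H_u^\mu(H_u^\lambda)^T\big)dt\le\int_0^Tp_\lambda^Tw\,dt-\tau\|H_u^\lambda\|^2,\qquad|\mu|\le\kappa .$$

Let $\tilde z$ be the trajectory with control $u-\tau(H_u^\lambda)^T$. Apply Lemma A.1 to $J_\mu$, noting that $J_\mu(z)=J(z)$. By (11), $\max_\mu J_\mu(\tilde z)\ge V$, and therefore

$$V\le J(z)+\int_0^Tp_\lambda^Tw\,dt-\frac\tau2\|H_u^\lambda\|^2+C_1\|w\|^2.\tag{13}$$

Inequality (9) with $p=p_\lambda$ gives (12). ∎

Normality was not used to obtain (13). This makes it possible to weaken the hypothesis under (C). Call a bounded set of data *compact* if it is sequentially compact for convergence of $a$ and $b$ together with uniform convergence of $F$ and $F_x$ on balls.

**Theorem 3:** Assume (C), and let $\mathcal D$ be compact. Suppose that every problem in $\mathcal D$ has a feasible control in $L^2$. Suppose also that every optimal control in $L^2$ is smooth and has a trajectory which is normal of order $k$. Then $V$ is bounded above on $\mathcal D$, and the conclusions of Theorem 1' hold for every $E>\sup_{\mathcal D}V$.

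**Proof.** By Lemma A.3, $V$ is bounded above and $\mathcal D$ is calm. Fix $\tau$ and $C_1$ as in Theorem 1'.

For $0<\delta\le1$, consider all data in $\mathcal D$, all $|\lambda|\le\kappa$ and all pairs satisfying the boundary conditions and

$$J\le V+\delta,\qquad\|w\|\le\delta,\qquad\|H_u^\lambda\|\le\delta.\tag{14}$$

Let $W_\delta$ be the closure of the set of all their points $(t,x(t),p_\lambda(t))$. These sets are compact and nested. By Lemma A.3, their intersection lies in the open set where $A(\eta(t,x,p))$ has rank $n$. Hence some $W_\delta$ satisfies (4).

Construct $P$ and $c_0$ for this set. Enlarge $c_0$ so that $1+|P|^2\le\varepsilon^2c_0$, where $\varepsilon$ is chosen below.

Suppose that a pair with $\bar J\le E$ violates (12). By (8), $\Pi\le C$, where here and below $C$ is independent of $\varepsilon$. Thus $\|w\|$ and $|\int P^Tw\,dt|$ are at most $C\varepsilon$. The violation of (12) gives $J\le V+C\varepsilon$, and then (13) gives $\|H_u^\lambda\|^2\le C\varepsilon$.

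For small $\varepsilon$ the pair therefore satisfies (14). Then (9) applies, and together with (13) it gives (12). This is a contradiction. ∎

## 5. NECESSITY AND GENERICITY OF THE NORMALITY CONDITION.

It remains to see whether some other integrand could do without normality, or without the higher derivatives. An *extension of $L$* is any differential function $\Lambda$ which equals $L$ when $w$ and its derivatives vanish.

Let $q=0$, and let $F_0$ be smooth and bounded below. Suppose that the data $(a_0,F_0)$ have a unique optimal trajectory $\bar z$. With $\mathcal H=\min_uH$, suppose that the Riccati equation

$$-\dot S=\mathcal H_{xx}+\mathcal H_{xp}S+S\mathcal H_{px}+S\mathcal H_{pp}S,\qquad S(T)=(F_0)_{xx},$$

evaluated along $\bar z$, has a solution on $[0,T]$. This is the sufficiency condition in Section 2 of Glad (1975).

By *nearby data* we mean $(a,F_0+\mu^Tg)$ with $(a,\mu)$ in some neighbourhood of $(a_0,0)$. Here $g$ is a fixed smooth map with compact support, and $g(x)=x$ near $\bar x(T)$.

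**Theorem 4:** Assume (C) and the situation just described.

(a) Let $\Lambda$ be an extension of order $N$. Suppose that, for all nearby data, the optimal trajectories minimize $\int_0^T\Lambda\,dt+F(x(T))$ among all pairs. Then $\bar z$ is normal of order $2N$. In particular $m(2N+1)\ge n$.

(b) If $\bar z$ is normal of order $k$, there is an extension of order $2k$ whose minimizers, for all nearby data, are exactly the optimal trajectories.

**Proof.** A solution of the canonical system near $(\bar x,\bar p)$ satisfies (2) for

$$a=x(0),\qquad\mu=p(T)-(F_0)_x^T(x(T)).$$

The map $(x(0),p(0))\mapsto(a,\mu)$ is a local diffeomorphism. Indeed, a solution of the linearized canonical system with $\delta\mu=0$ satisfies $\delta p=S\,\delta x$, so it vanishes if also $\delta x(0)=0$.

By Lemma A.3 and uniqueness, optimal trajectories and their adjoints tend to $(\bar x,\bar p)$ as $(a,\mu)\to(a_0,0)$. It follows that the optimal trajectories for nearby data correspond exactly to the nearby solutions of the canonical system. Since the rank condition is open, (b) follows from Theorem 3.

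For (a), vary an optimal trajectory with $\delta u=0$ and with $\delta w$ supported in $(0,T)$. The first variation is $\int(P_\Lambda-p)^T\delta w\,dt$, where

$$P_\Lambda=\sum_{j=0}^N(-D)^j\Lambda_{w^{(j)}}^T\Big|_{w\equiv0}$$

is a smooth function of $(t,x,u,\dots,u^{(2N)})$. Hence

$$p=P_\Lambda\tag{15}$$

along all nearby solutions of the canonical system.

Take $k=2N$, and suppose that $A(\eta)\lambda=0$ at a point $\eta$ of $\bar z$. Then $\Phi^0(\eta,\bar p+s\lambda)=0$, so $\eta(t,\bar x,\bar p+s\lambda)=\eta$ for all $s$. By (15), $\bar p+s\lambda=P_\Lambda(\eta)$ for all small $s$. Thus $\lambda=0$. ∎

If $k$ is the least order of normality, the least order of an exact extension therefore lies between $k/2$ and $2k$. An integrand depending only on $t,x,u,\dot x$ can be exact for all nearby data only if $f_u$ has rank $n$.

We next show that normality is the typical case. Let $X=\partial_t+f\cdot\partial_x$. The Lie brackets of length at least two of $X,\partial_{u_1},\dots,\partial_{u_m}$ point in the $x$-directions. The following is a uniform version of the strong accessibility rank condition.

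**(S)** The brackets of lengths $2,\dots,s$ span the $x$-directions at every $(t,x,u)$ with $0\le t\le T$.

Related generic properties of singular trajectories are proved by Chitour, Jean and Trélat (2008).

**Theorem 5:** Assume (S). There is a $k$, depending only on $n$ and $s$, with the following property. For every smooth $L$ and Lebesgue almost every $\mathbb R^m$-valued polynomial $r$ of degree at most $k$, the problem with cost $L+r(t)^Tu$ is normal of order $k$.

**Proof.** Take $k$ from Lemma A.4 with $d=3n+2$. The added term changes neither $D$ nor $A$. It adds $(r,\dot r,\dots,r^{(k)})$ to $\Phi^0$. If normality fails, there are $\eta$, $p$ and $\lambda\ne0$ with

$$A(\eta)\lambda=0,\qquad\big(r(t),\dots,r^{(k)}(t)\big)=-\Phi^0(\eta,p).$$

The second equation determines the polynomial $r$ as a smooth function of $(\eta,p)$. By Lemma A.4, the first confines $(\eta,\lambda,p)$ to finitely many manifolds of dimension

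$$1+3n+m(k+1)-d=m(k+1)-1 .$$

Their images have measure zero in the space of polynomials, which has dimension $m(k+1)$. ∎

The perturbation preserves (C), and it preserves (G) when $\rho=1+|u|$. In the latter case Theorem 1 applies for almost every $r$, and under (C) so does Theorem 2.

## 6. EXAMPLES.

The first two examples are taken from Glad (1975), for comparison.

**Example 1. Shortest path from a point to a great circle.**

With $x$ the latitude, $|x|<\pi/2$, and $t$ the longitude,

$$\dot x=u,\qquad x(0)=0,\qquad L=\sqrt{u^2+\cos^2x}.$$

Glad finds the threshold $T^2/(\pi^2/4-T^2)$, which tends to infinity as $T\to\pi/2$.

Here $k=0$ and $P=-L_u$. Condition (G) does not hold, but (10) can be checked directly. Since $L_{uu}\le1/\cos x$,

$$L(x,\dot x)\le L(x,u)-L_uw+\frac{w^2}{2\cos x}.$$

Thus (10) holds with $\tilde z=(x,\dot x)$ and $c=2/\cos x$, for every $T$.

**Example 2. A rocket with constant thrust.**

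After scaling,

$$\dot x_1=x_2,\qquad\dot x_2=\sin u-g_0,\qquad L=-\cos u,$$

and (G) holds with $\rho\equiv1$. We have $H_u=\sin u+p_2\cos u$. If $\cos u=0$, then $H_u=0$ has no solution. Otherwise $H_u=DH_u=0$ gives

$$p_2=-\tan u,\qquad p_1=\dot u/\cos^2u .$$

The problem is normal of order 1, although the linearization is uncontrollable when the thrust is vertical. Theorem 1 gives an exact integrand of order 2.

The example also shows why the set of data must be bounded. Let $F=\mu x_2$ near the reachable set. Then the constant control $u=-\arctan\mu$ is optimal, with $p=(0,\mu)$. By the argument leading to (15), an extension exact for all $\mu$ would make $P_\Lambda$ unbounded on a bounded set, which is impossible.

**Example 3. An elastic rod.**

Let

$$\dot x_1=\cos x_3,\qquad\dot x_2=\sin x_3,\qquad\dot x_3=u,\qquad L=\tfrac12\big(u-r(t)\big)^2,$$

where $r$ is the natural curvature. Condition (C) holds. The system has one input and is not linearizable by static feedback. It is therefore not flat, see Charlet, Lévine and Marino (1989).

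Put $\sigma=p_1\cos x_3+p_2\sin x_3$ and $\nu=-p_1\sin x_3+p_2\cos x_3$. The first three equations in $\Phi^0=0$ are

$$u-r+p_3=0,\qquad\dot u-\dot r-\nu=0,\qquad\ddot u-\ddot r+u\sigma=0,$$

and $\dot\sigma=u\nu$. Two more differentiations determine $\sigma$ unless $u=\dot u=\ddot u=0$. In that case the third equation requires $\ddot r=0$. So if $\ddot r$ has no zeros, the problem is normal of order 4, and Theorems 1 and 2 apply.

Now let $r=0$. Along an extremal $\ddot u=-\sigma u$, so either $u\equiv0$ or $(u,\dot u)$ never vanishes. Every bent extremal is thus normal of order 3. With a free end, Theorem 3 applies to every compact set of data for which no optimal rod is straight.

For $F_0=0$, on the other hand, the straight rod is the unique solution and $S=0$ solves the Riccati equation. This trajectory is not normal of any order. By Theorem 4, no smooth extension of any order is exact for all nearby data. In mechanical terms, the tension in a bent rod can be read off from its shape, but the tension in a straight rod cannot.

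## APPENDIX - Estimates and a Dimension Count.

Lemmas A.1 and A.3 are of a standard kind and are included for completeness. We regard $J$ as a function of $(u,w)$.

**Lemma A.1.** Assume (G). Let $a$ be bounded, and let $F_x,F_{xx}$ be uniformly bounded on balls. Consider the convex set of smooth $(u,w)$ with $\|\rho(u)\|,\|w\|\le B$. There is a constant $C$ such that, on this set, $|x|,|p|,\|H_u\|\le C$, and the solution of

$$\dot h=f_xh+f_u\delta u-\delta w,\qquad h(0)=0,$$

satisfies $\sup|h|\le C(\|\delta u\|+\|\delta w\|)$. For any two points of the set,

$$\Big|J(u+\delta u,w+\delta w)-J(u,w)-\int_0^T(H_u\delta u-p^T\delta w)\,dt\Big|\le C\big(\|\delta u\|^2+\|\delta w\|^2\big).$$

**Proof.** Apply Gronwall's inequality in turn to

$$|\dot x|\le\Gamma(1+|x|)\rho+|w|,\qquad|\dot p|\le C\rho^2(1+|p|),\qquad|\dot h|\le C\rho^2|h|+C\rho|\delta u|+|\delta w|.$$

Also $|H_u|\le C\rho$. Along the segment joining the two points, the first derivative of $J$ is $\int(H_u\delta u-p^T\delta w)\,dt$. The second derivative is

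$$\int_0^T\big(h^TH_{xx}h+2h^TH_{xu}\delta u+\delta u^TH_{uu}\delta u\big)dt+h(T)^TF_{xx}h(T).$$

Its integrand is bounded by $C(\rho|h|+|\delta u|)^2$, which gives the estimate. ∎

**Lemma A.2.** Assume (C). Let $W$ be compact and let $\omega$ be a weight. There is a weight $c\ge\omega$ such that

$$\delta c:=-\sum_{j=0}^{2k}\big(c_{u^{(j)}}D^jH_u^T+c_{w^{(j)}}w^{(j)}\big)\le0\qquad\text{for }(t,x,p)\in W.$$

**Proof.** Fix an integer $\nu\ge1$. By strong convexity and (3), radii $R_0,\dots,R_{2k}\ge\nu$ can be chosen successively so that $(u^{(j)})^TD^jH_u^T\ge0$ whenever

$$(t,x,p)\in W,\quad|w|_{2k}\le\nu+1,\quad|u^{(i)}|\le R_i+1\ \ (i<j),\quad|u^{(j)}|\ge R_j .$$

Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put

$$\psi_\nu=\chi(|w|_{2k}-\nu)\prod_j\chi(|u^{(j)}|-R_j).$$

This function is smooth, has compact support, and equals 1 for $|\zeta|\le\nu$. By the choice of the radii, every term in $\delta\psi_\nu$ is nonnegative.

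For $\nu\ge0$, let $\omega_\nu$ be the maximum of $\omega$ on the support of $\psi_{\nu+1}$. The locally finite sum

$$c=\omega_0+\sum_{\nu\ge1}\omega_\nu(1-\psi_\nu)$$

satisfies $\delta c\le0$. If $\psi_{\nu+1}$ is the first of these functions whose support contains $\zeta$, then $c(\zeta)\ge\omega_\nu\ge\omega(\zeta)$. ∎

**Lemma A.3.** Assume (C), and let $\mathcal D$ be compact. Assume either $q=0$ or the hypotheses of Theorem 3.

(i) Optimal trajectories exist, $V$ is upper semicontinuous on $\mathcal D$, and $\mathcal D$ is calm.

(ii) Let $d_i\to d$ in $\mathcal D$, let the pairs $z_i$ satisfy the boundary conditions of $d_i$, and let $|\lambda_i|\le\kappa$. Suppose that

$$\limsup\big(J(z_i)-V(d_i)\big)\le0,\qquad\|w_i\|\to0,\qquad\|H_u^{\lambda_i}\|\to0 .$$

Then a subsequence of $(x_i,p_{\lambda_i})$ converges uniformly to a solution $(x,p_\lambda)$ of the canonical system whose trajectory is optimal for $d$.

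**Proof.** Since $f$ is affine in $u$, convergence of $a_i$ and weak convergence $u_i\rightharpoonup u$ in $L^2$ imply uniform convergence of the states. Moreover,

$$L(x_i,u_i,t)\ge L(x_i,u,t)+L_u(x_i,u,t)(u_i-u)+\tfrac\gamma2|u_i-u|^2 .$$

Thus the cost is weakly lower semicontinuous, and convergence of the costs implies strong convergence of the controls. In particular, optimal controls exist in $L^2$. For $q=0$ they satisfy $u=u^*(t,x,p)$ and are smooth. For $q>0$ they are smooth by hypothesis.

For $q=0$, the rest of (i) is immediate, with $\kappa=0$. For $q>0$, the map $(a,u)\mapsto Gx(T)$ is $C^1$ on $\mathbb R^n\times L^2$. By normality, its derivative in $u$ is onto at every optimal control. By the implicit function theorem, a nearby control can be corrected to satisfy nearby boundary conditions. The correction changes the cost by at most a constant times the error in the end condition. This gives upper semicontinuity.

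If calmness failed, there would be data $d_i\to d$ and trajectories with

$$J(z_i)+i\,|Gx_i(T)-b_i|<V(d_i).$$

A subsequence of the controls converges weakly. The limit is feasible, and by upper semicontinuity it is optimal and the costs converge. The convergence is therefore strong. For large $i$, the correction just described gives a feasible control with cost below $V(d_i)$, a contradiction.

For (ii), the functions $x_i$ and $p_{\lambda_i}$ are bounded by Lemma A.1. Pass to a subsequence along which $\lambda_i$ and $p_{\lambda_i}(0)$ converge. We have

$$|u_i-u^*(t,x_i,p_{\lambda_i})|\le|H_u^{\lambda_i}|/\gamma .$$

Hence $(x_i,p_{\lambda_i})$ solves the canonical system up to an error tending to zero in $L^1$. Gronwall's inequality gives uniform convergence to a solution, and $u_i$ converges in $L^2$. The limit is feasible, and its cost is at most $\limsup V(d_i)\le V(d)$. ∎

The last lemma is a finite order form of the abundance of nonsingular controls, see Sontag (1992), Coron (1994) and, for analytic distributions, del Pino and Shin (2020). The polynomial $\pi$ in the proof is a device going back to Hurwitz (1889).

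**Lemma A.4.** Assume (S) and let $d\ge1$. There is a $k$, depending only on $s$ and $d$, such that

$$Z=\{(\eta,\lambda):0\le t\le T,\ \lambda\ne0,\ A(\eta)\lambda=0\}$$

is contained in finitely many submanifolds of codimension $d$.

**Proof.** Put

$$\hat X=X-(f_x^T\lambda)\cdot\partial_\lambda,\qquad D_0=\hat X+\sum_ju^{(j+1)}\cdot\partial_{u^{(j)}} .$$

Let $\mathcal G_0$ be the set of components of $f_u^T\lambda$. The components of $A\lambda$ are the functions $D_0^jg$ with $g\in\mathcal G_0$ and $j\le k$.

For each component of $u$, define a sequence of vector fields by

$$Y_\nu=\partial/\partial u^{(-\nu)}\quad(\nu\le0),\qquad Y_{\nu+1}=[Y_\nu,D_0]\quad(\nu\ge0).$$

The second relation then holds for all integers $\nu$, and by induction

$$Y_\nu D_0^j=\sum_{\mu=0}^j\binom j\mu D_0^\mu Y_{\nu+j-\mu}.\tag{16}$$

Let $\mathcal G_{i+1}$ consist of all $Y_\nu g$ with $g\in\mathcal G_i$ and $0\le\nu\le s$, for all components of $u$. These functions contain derivatives of $u$ of order at most $s$.

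*At each point with $\lambda\neq0$, some $D_0^\mu g$ is nonzero, where $g\in\mathcal G_i$ and $i,\mu\le s$.* To see this, note that $\hat X$ and $\partial_u$ act on functions $\lambda^T\xi(t,x,u)$ by taking Lie brackets with $\xi$. By (S), some word of length at most $s$ in these operators, applied to an element of $\mathcal G_0$, is nonzero at the point.

Choose such a word of least length, and among these one with the fewest letters $\hat X$. Replacing $\hat X$ by $D_0$ adds only multiples of shorter words and of words of the same length with fewer letters $\hat X$. The value is therefore unchanged. Moving the letters $D_0$ to the left by (16) proves the assertion.

Define

$$k_s=s,\qquad k_i=2(k_{i+1}+s)+s+d\quad(0\le i<s),\qquad k=k_0+s .$$

Say that $\mathcal G_i$ *vanishes* at a point if $D_0^jg=0$ there for all $g\in\mathcal G_i$ and $j\le k_i$.

At a point of $Z$, the set $\mathcal G_0$ vanishes, but some $\mathcal G_i$ with $i\le s$ does not. Choose $i$ such that $\mathcal G_i$ vanishes and $\mathcal G_{i+1}$ does not, and put $K=k_{i+1}+s$. For some $g\in\mathcal G_i$ and some component of $u$, we then have $D_0^\mu Y_\nu g\ne0$ at the point with $\mu+\nu\le K$.

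Keep $g$ and this component fixed. Let $\sigma$ be the least value of $\mu+\nu$, with $\mu\ge0$ and $\nu$ any integer, for which $D_0^\mu Y_\nu g\ne0$ at the point. Since $Y_\nu g=0$ for $\nu<-s$, we have $-s\le\sigma\le K$. For $j\ge K$, formula (16) gives at the point

$$\frac{\partial D_0^jg}{\partial u^{(l)}}=0\quad(l>j-\sigma),\qquad\frac{\partial D_0^jg}{\partial u^{(j-\sigma)}}=\pi(j):=\sum_{\mu=0}^{\sigma+s}\binom j\mu D_0^\mu Y_{\sigma-\mu}g .$$

Here $\pi$ is a nonzero polynomial in $j$ of degree at most $K+s$. There are therefore $d$ integers $j$ with $K\le j\le k_i$ and $\pi(j)\ne0$.

The corresponding $d$ functions $D_0^jg$ have order at most $k$ and vanish at the point. Their Jacobian with respect to the variables $u^{(j-\sigma)}$ is triangular with nonzero diagonal. The point thus lies in the submanifold where these $d$ functions vanish and have independent differentials. There are only finitely many choices of such functions. ∎
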